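\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\pa}{\partial}

\begin{document}

\title{On the smallest eigenvalue needed for maximum likelihood estimation of multivariate spatial processes on periodic designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:}
Increasing-domain theory for Gaussian likelihoods usually requires the smallest eigenvalue of the covariance matrix to stay away from zero. We study how much of this is needed for a stationary multivariate Gaussian process observed at $N$ points of a periodic design. The spectral density matrix is assumed analytic in the frequency and in an identifiable parameter, but its determinant may vanish to any finite order, on sets that move with the parameter. In dimension $d\ge2$, and outside a null set of parameters, the maximum likelihood estimator is asymptotically normal and efficient as soon as the smallest eigenvalue is at least $c/N$. For a univariate process on a lattice the same holds with no eigenvalue condition. The power of $N$ cannot be improved uniformly in $d$: we give a bivariate model, with eigenvalues at least $cN^{-1-2/d}$, where normality fails at every interior parameter value. We also find the exact orders of the smallest eigenvalue and of the Fisher information.

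\section{Introduction}

How close to singular can the covariance matrix of spatial data be before the usual inference from the likelihood breaks down? To make the question precise, let
\[
\bigl\{Z_k(s): s\in\R^d,\ 1\le k\le p\bigr\}
\]
be a centered stationary Gaussian process whose matrix covariance function depends on a parameter $\theta\in\R^q$. The components are observed at possibly different locations in a growing region. This gives $N$ observations with covariance matrix $\Sigma_\theta$, and $\theta$ is estimated by maximum likelihood.

The standard normality theorems for $p=1$ \cite{MM,B14}, and the likelihood theory for $p>1$ \cite{Bev,FBD}, rely on a positive lower bound for the smallest eigenvalue $\lambda_1(\Sigma_\theta)$, uniform in $N$. Bachoc and Furrer \cite{BF} proved this bound for separated locations and summable covariances, when the spectral density matrix is positive definite at every frequency. They also showed, with a triangular covariance on a regular grid, that spectral zeros can destroy it. The lattice literature excludes zeros as well, through positivity or invertibility assumptions \cite{W,Gu,DK,YB}.

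Zeros are not exceptional for spatial models. On $\Z^2$, add to a white noise $\theta$ times the sum of its four neighboring values. The spectral density
\begin{equation}\label{eq:sma}
\{1+2\theta(\cos\om_1+\cos\om_2)\}^2
\end{equation}
vanishes on a curve for every $\theta>1/4$, and the curve moves with $\theta$. For time series, zeros that depend on the parameter lead to non-normal limits \cite{DD,DS}. We know of no published limit theory for such zeros in several dimensions. The recent efficiency theory of \cite{Ca} concerns fixed-domain asymptotics, where small eigenvalues come from the decay of the spectrum at high frequencies.

In this article we treat periodic designs, collocated or not, and any analytic family of spectral density matrices that are not identically singular. Nothing is assumed on the order or the geometry of the zeros. For $d\ge2$, an identifiable model, and a true parameter outside a null set, we prove that $\lambda_1(\Sigma_\theta)\ge c/N$ implies asymptotic normality, efficiency and Wilks' theorem. For $p=1$ the eigenvalue condition can be dropped. For $p=2$ it cannot, and no smaller power of $N$ works in all dimensions. On the way we obtain two-sided formulas for $\lambda_1(\Sigma_\theta)$ and for the Fisher information. We also prove $\sqrt N$-consistency, with no eigenvalue condition, at each interior parameter that is identifiable to first order.

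Several tools are borrowed. We discard small sets of frequencies as in the inequalities of \cite{LS,MT}, and we localize the estimator through Hellinger affinities as in \cite{IH}. Our eigenvalue formula extends the classical link between extreme Toeplitz eigenvalues and the order of the zeros of the symbol \cite{BG,Se}. The null set comes from a real version of Teissier's idealistic Bertini theorem \cite{Te}.

Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:end} gives examples and counterexamples.

\section{Notation and main result}\label{sec:main}

The eigenvalues of a Hermitian matrix are written $\lambda_1\le\lambda_2\le\dots$. The operator and Frobenius norms are $\|\cdot\|_\infty$ and $\|\cdot\|_2$, and $\adj$ is the adjugate, equal to $1$ in size one. The torus $\T^d=(\R/2\pi\Z)^d$ carries Lebesgue measure $d\om$ of total mass one. The positive constants $c,C,\kappa$ may change between lines and do not depend on $n$, which is assumed large. We write $a\asymp b$ for $cb\le a\le Cb$.

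Fix a nonempty bounded open set $D\subset\R^d$ and shifts $a_1,\dots,a_p\in\R^d$. The component $Z_k$ is observed on $(a_k+\Z^d)\cap nD$. The observation vector $y$ has length $N\asymp n^d$. Any design that is periodic with respect to a common lattice takes this form, after changing coordinates and counting each coset as a component. The parameter lies in a compact set $\Theta\subset\R^q$.

\begin{ass}\label{ass:an}
For $\theta\in\Theta$ and $j,j'\in\Z^d$,
\[
\operatorname{cov}_\theta\{Z_k(j+a_k),Z_l(j'+a_l)\}=\int_{\T^d}F_{\theta,kl}(\om)e^{\imath\om\cdot(j-j')}d\om ,
\]
where $F_\theta(\om)$ is real analytic in $(\theta,\om)$ on a neighborhood of $\Theta\times\T^d$. For each $\theta\in\Theta$, the function $\Delta_\theta=\det F_\theta$ is not identically zero.
\end{ass}

This covers analytically parametrized full-rank spatial ARMA models whose autoregressive part is nonsingular on $\T^d$, with no invertibility condition. Since $F_\theta$ is positive definite almost everywhere, $\Sigma_\theta$ is invertible.

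\begin{ass}\label{ass:id}
The map $\theta\mapsto F_\theta$ is one-to-one on $\Theta$, and the true parameter $\theta_0$ is interior to $\Theta$.
\end{ass}

We omit the index $\theta_0$, and write $\pa_h$ for the derivative in $\theta$ in the direction $h$, with $\pa_i=\pa_{e_i}$. Let $\ell_n(\theta)$ be the log-likelihood ratio of $\theta$ to $\theta_0$, and let $\hat\theta_n$ be any measurable maximizer of $\ell_n$ over $\Theta$. The Fisher information and the normalized score are given by
\[
h^t\cI_n(\theta)h=\tfrac12\|\Sigma_\theta^{-1/2}\pa_h\Sigma_\theta\,\Sigma_\theta^{-1/2}\|_2^2,
\qquad S_n=\cI_n^{-1/2}\nabla\ell_n(\theta_0).
\]
Let $\Sigma^{\rm bd}$ be the block diagonal matrix obtained from $\Sigma$ by deleting the cross covariances.

\begin{thm}\label{thm:main}
Let $d\ge2$ and let Assumptions \ref{ass:an} and \ref{ass:id} hold. There is a relatively closed Lebesgue-null subset $\mathcal E$ of the interior of $\Theta$, depending only on the family $(F_\theta)$, with the following property. Suppose that $\theta_0\notin\mathcal E$ and that one of these conditions holds:
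\begin{itemize}
\item[(i)] $\lambda_1(\Sigma)\ge c/N$;
\item[(ii)] $\Sigma\ge c\,n^{2-d}\,\Sigma^{\rm bd}$, which is always true for $p=1$;
\item[(iii)] $S_n\to\cN(0,I_q)$ in law and $\lambda_q(\cI_n)=o\{\lambda_1(\cI_n)^2\}$.
\end{itemize}
Then $S_n\to\cN(0,I_q)$ in law and, for every $R>0$,
\begin{equation}\label{eq:lan}
\sup_{|u|\le R}\bigl|\ell_n(\theta_0+\cI_n^{-1/2}u)-u^tS_n+\tfrac12|u|^2\bigr|=o_P(1).
\end{equation}
Moreover,
\[
\cI_n^{1/2}(\hat\theta_n-\theta_0)=S_n+o_P(1),\qquad
\cI_n^{-1/2}\cI_n(\hat\theta_n)\cI_n^{-1/2}=I_q+o_P(1),
\]
and $2\ell_n(\hat\theta_n)\to\chi^2_q$ in law.
\end{thm}

Thus $\hat\theta_n$ is asymptotically normal and efficient in the sense of H\'ajek and Le Cam, and the usual confidence regions are asymptotically valid. For $q=1$ the second half of (iii) is automatic, so (iii) is necessary and sufficient for the conclusion.

The proof uses two further theorems, which hold for all $d\ge1$ and involve no eigenvalue condition. For a function $\varphi$ on $\T^d$, put
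\[
M_n\varphi(\om)=\sup_{|\om'-\om|\le1/n}|\varphi(\om')| .
\]

\begin{thm}\label{thm:order}
Under Assumption \ref{ass:an}, for each $\theta\in\Theta$ and uniformly in $h\in\R^q$,
\[
\frac1{\lambda_1(\Sigma_\theta)}\asymp\sup_{\T^d}\frac{\|\adj F_\theta\|_\infty}{M_n\Delta_\theta},
\qquad
h^t\cI_n(\theta)h\asymp N\int_{\T^d}\frac{\tr\{(\adj(F_\theta)\,\pa_hF_\theta)^2\}}{(M_n\Delta_\theta)^2}\,d\om .
\]
\end{thm}

The integral is Whittle's information integral, with the determinant replaced by its local maximum. We derive both formulas from one lemma, which needs some preparation. Until the end of its proof, $F$ and $\Sigma$ refer to an arbitrary $\theta\in\Theta$, and the constants are uniform in $\theta$.

Let $\Delta^{(k)}$ be the determinant of the leading $k\times k$ block of $F$, with $\Delta^{(0)}=1$. Let $Y$ be the upper triangular matrix whose $k$th column is the last column of the adjugate of that block, completed by zeros. Then $Y$ is analytic, and
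\[
Y^*FY=\operatorname{diag}(f_1,\dots,f_p),\qquad f_k=\Delta^{(k-1)}\Delta^{(k)} .
\]
Where $\Delta>0$, put $X=Y\operatorname{diag}(f_k^{-1/2})$, so that $X^*FX=I$. For a smooth Hermitian matrix function $\Phi$, define
\[
r_\Phi=\|F^{-1/2}\Phi F^{-1/2}\|_\infty=\|X^*\Phi X\|_\infty,
\qquad
[\Phi]=\sum_{k,l}\frac{M_n(Y^*\Phi Y)_{kl}}{(M_nf_k\,M_nf_l)^{1/2}} .
\]

Let $\mathcal F$ consist of $\Delta$, the $f_k$ and the $F_{kk}$. These functions are nonnegative and not identically zero. By analyticity and compactness, there is an integer $m\ge1$ with $\sum_{|\alpha|\le m}|\pa_\om^\alpha f|\ge c$ for all $f\in\mathcal F$.

Consider polynomials $P$ of bounded degree with $\sup|P|=1$ on the unit ball. By compactness, the measure of $\{|P|\le\eps\}$ in that ball tends to zero with $\eps$, uniformly in $P$. We apply this fact, and the equivalence of norms, to Taylor polynomials of $\xi\mapsto\varphi(\om+\xi/n)$. Let $B_\om$ be the ball with center $\om$ and radius $1/n$. For any fixed $K$, for $\varphi$ in a bounded subset of $C^\infty(\T^d)$, and for $E\subset B_\om$ filling at least half of $B_\om$, we get
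\begin{equation}\label{eq:poly}
M_n(\nabla_\om\varphi)\le Cn(M_n\varphi+n^{-K}),\qquad
M_n\varphi(\om)\le Cn^d\int_E|\varphi|+Cn^{-K}.
\end{equation}
For $f\in\mathcal F$, the Taylor polynomial of degree $m$ has norm at least $cn^{-m}$, and the remainder is $O\{(|\xi|/n)^{m+1}\}$. Hence
\begin{equation}\label{eq:doub}
M_nf\ge cn^{-m},\qquad \sup_{|\om'-\om|\le t/n}f(\om')\le Ct^{m+1}M_nf(\om)\quad(t\ge1).
\end{equation}
For the same reason, given $\gamma\in(0,1/2)$, there is $\eps>0$ such that for large $n$ the set
\[
G=\{\om: f(\om)\ge\eps M_nf(\om)\text{ for all }f\in\mathcal F\}
\]
fills a fraction at least $1-\gamma$ of every $B_\om$. The value of $\gamma$ is fixed below. From \eqref{eq:poly} and \eqref{eq:doub}, for $\Phi$ in a bounded subset of $C^\infty$,
\begin{equation}\label{eq:quant}
r_\Phi\le C[\Phi](\om)\ \text{ on }G\cap B_\om,\qquad
[\Phi](\om)^2\le Cn^d\int_{B_\om}r_\Phi^2+C .
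\end{equation}

Extend $x\in\mathbb C^N$ by zero to a sequence $(x_j)_{j\in\Z^d}$ in $\mathbb C^p$, and put $\hat x(\om)=\sum_jx_je^{-\imath\om\cdot j}$. Define the Hermitian matrix $T_n(\Phi)$ by $x^*T_n(\Phi)x=\int\hat x^*\Phi\hat x$. Then $\Sigma=T_n(F)$. Finally, put
\[
A_n(\Phi)=\Sigma^{-1/2}T_n(\Phi)\Sigma^{-1/2},\qquad \chi_n=\Delta/M_n\Delta .
\]

\begin{lem}\label{lem:norm}
Under Assumption \ref{ass:an}, $\lambda_1(\Sigma)\ge cn^{-m}$. Let $s\in\{2,\infty\}$, and let the Hermitian function $\Phi$ range over a bounded subset of $C^\infty$. Then each of
\[
\|A_n(\Phi)\|_s,\qquad n^{d/s}\|1_Gr_\Phi\|_{L^s},\qquad
n^{d/s}\|\chi_nr_\Phi\|_{L^s},\qquad n^{d/s}\|[\Phi]\|_{L^s}
\]
is at most $C$ times any other, plus $C/n$. If also $\|\Phi\|_{L^2}\ge c$, all four are at least $cn^{d/s}$, and the term $C/n$ can be dropped.
\end{lem}

\begin{proof}
We bound each quantity by the next, cyclically. The exponent $K$ can be taken as large as needed.

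\emph{First by second.} We claim that $g=\hat x^*\Phi\hat x$ satisfies
\begin{equation}\label{eq:ls}
\int|g|\le2\int_G|g|+Cn^{-K}|x|^2,\qquad \sup|g|\le Cn^d\int|g|+Cn^{-K}|x|^2 .
\end{equation}
Up to the stated errors, we may truncate the Fourier series of $\Phi$ at degree $n$. Then $g$ is a trigonometric polynomial of degree $O(n)$. So $g=g*v_n$, where $v_n(\om)=\sum_j\eta(j/n)e^{-\imath\om\cdot j}$ and $\eta\in C_c^\infty(\R^d)$ equals one on a large ball. We have $|v_n(\om)|\le Cn^d(1+n|\om|)^{-d-1}$, which gives the second inequality. This majorant is comparable to its averages over the balls $B_\om$, so $\int_{G^c}|g|\le C\gamma\int|g|$. We fix $\gamma$ with $C\gamma\le1/2$, and \eqref{eq:ls} follows.

On $G$ we have $\|F^{-1}\|_\infty=\|X\|_\infty^2\le Cn^m$. Hence \eqref{eq:ls} with $\Phi=I$ gives $\lambda_1(\Sigma)\ge cn^{-m}$.

Choose a $\Sigma$-orthonormal basis $(x_i)$ such that the numbers $\nu_i=x_i^*T_n(\Phi)x_i$ are the eigenvalues of $A_n(\Phi)$. The functions $\pi_i=\hat x_i^*F\hat x_i$ are probability densities. The map $x\mapsto F(\om)^{1/2}\hat x(\om)$ has rank at most $p$. By \eqref{eq:ls} with $\Phi=F$, its squared norm for the $\Sigma$-inner product is at most $Cn^d$. Therefore $\sum_i\pi_i\le Cn^d$. Again by \eqref{eq:ls},
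\[
|\nu_i|\le2\int_Gr_\Phi\pi_i+Cn^{m-K}.
\]
This settles $s=\infty$. For $s=2$, square, apply Jensen's inequality and sum over $i$.

\emph{Second by third.} We have $\chi_n\ge\eps$ on $G$.

\emph{Third by fourth.} The smooth function $\tr\{(\adj(F)\Phi)^2\}$ lies between $\Delta^2r_\Phi^2$ and $p\Delta^2r_\Phi^2$. Apply \eqref{eq:poly} to it with $E=G\cap B_\om$, and use \eqref{eq:quant}. This gives $\Delta^2r_\Phi^2\le C(M_n\Delta)^2[\Phi]^2+Cn^{-K}$. Now divide by $(M_n\Delta)^2\ge cn^{-2m}$.

\emph{Fourth by first.} Take a real nonzero $\zeta\in C_c^\infty(D)$. Let $z_n(\om)$ be $\sum_j\zeta(j/n)e^{-\imath\om\cdot j}$ divided by its $L^2$ norm. Then $|z_n|$ is even, and $|z_n(\om)|\le C_Kn^{d/2}(1+n|\om|)^{-K}$ for every $K$. Define sequences $x_{\om,l}$ by
\[
\hat x_{\om,l}(\om')=\{M_nf_l(\om)\}^{-1/2}z_n(\om'-\om)\,Y(\om')e_l .
\]
The Fourier coefficients of $Y$ decay rapidly. So restricting $x_{\om,l}$ to the observed indices changes it by $O(n^{-K})$ in $\ell^2$. Let $b_{\om,l}$ be $\Sigma^{1/2}$ times this restriction. Then
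\begin{equation}\label{eq:coh}
b_{\om,k}^*A_n(\Phi)b_{\om,l}
=\frac{\{(Y^*\Phi Y)_{kl}*|z_n|^2\}(\om)}{\{M_nf_k(\om)M_nf_l(\om)\}^{1/2}}+O(n^{-K}).
\end{equation}
Since $|F^{1/2}Ye_l|^2=f_l$, \eqref{eq:doub} gives
\[
|F(\om')^{1/2}\hat x_{\om,l}(\om')|\le Cn^{d/2}(1+n|\om'-\om|)^{-d-1}.
\]
Hence $|b_{\om,l}|\le C$, and Young's convolution inequality gives $n^d\int|v^*b_{\om,l}|^2d\om\le C|v|^2$ for $v\in\mathbb C^N$. Applying this to the rows of $A_n(\Phi)$, we see that the left side of \eqref{eq:coh} has $L^2$ norm at most $Cn^{-d/2}\|A_n(\Phi)\|_2$. Its supremum is at most $C\|A_n(\Phi)\|_\infty$.

It remains to remove the convolution. After dilation by $n$, the probability measure $|z_n|^2d\om$ has bounded moments of each order. Convolution with it acts on polynomials of degree less than $K$ by a bounded triangular matrix with unit diagonal, whose inverse is therefore bounded. Taylor's formula gives
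\[
M_n\varphi(\om)\le Cn^d\int_{B_\om}\bigl|\varphi*|z_n|^2\bigr|+Cn^{-K}.
\]
Take $\varphi=(Y^*\Phi Y)_{kl}$, and note that each $M_nf_k$ varies by a bounded factor on $B_\om$. This closes the cycle.

Finally, $r_\Phi\ge c\|\Phi\|_2$ pointwise. Since $\Phi$ is Lipschitz and $G$ fills half of each $B_\om$, we have $\int_G\|\Phi\|_2^2\ge\frac12\int\|\Phi\|_2^2-C/n$. The last assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
Compare the first and third quantities of Lemma \ref{lem:norm}. Use $s=\infty$ with $\Phi=I$, and $s=2$ with $\Phi=\pa_hF_\theta/\|\pa_hF_\theta\|_{L^2}$. If $\pa_hF_\theta\equiv0$, both sides of the second formula vanish.
\end{proof}

The lemma also compares windows of different sizes. By \eqref{eq:doub}, $\chi_{n'}\le\chi_n\le C(n/n')^{m+1}\chi_{n'}$ for $n_0\le n'\le n$, where $n_0$ is a large constant. So, for $\Phi$ as in its last assertion,
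\begin{equation}\label{eq:scale}
c\,(n/n')^{d/s}\le\frac{\|A_n(\Phi)\|_s}{\|A_{n'}(\Phi)\|_s}\le C(n/n')^\kappa .
\end{equation}
This replaces the eigenvalue bound in the global analysis of the likelihood. We compare two parameters on a window so small that they are hard to distinguish, and then transfer the comparison to $nD$.

From now on $F$, $\Sigma$, $G$ and $A_n$ refer to $\theta_0$. Let $\mu_1,\dots,\mu_N$ be the eigenvalues of $\Sigma^{-1}\Sigma_\theta$, and put
\[
\delta_n(\theta)^2=\sum_i\Bigl(\frac{\mu_i-1}{\mu_i+1}\Bigr)^2
=\bigl\|(\Sigma+\Sigma_\theta)^{-1/2}(\Sigma_\theta-\Sigma)(\Sigma+\Sigma_\theta)^{-1/2}\bigr\|_2^2 .
\]
A direct Gaussian computation gives
\begin{equation}\label{eq:aff}
\mathbb E\,e^{\ell_n(\theta)/2}=\prod_i\Bigl\{1-\Bigl(\frac{\mu_i-1}{\mu_i+1}\Bigr)^2\Bigr\}^{1/4}\le e^{-\delta_n(\theta)^2/4}.
\end{equation}

\begin{thm}\label{thm:rate}
Let Assumptions \ref{ass:an} and \ref{ass:id} hold, and suppose that $\pa_hF\not\equiv0$ for $h\ne0$. Then, for all large $n$, all $\theta\in\Theta$ and all $R>0$,
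\[
\delta_n(\theta)\ge c\sqrt N\,|\theta-\theta_0|,\qquad
\mathbb P\{\delta_n(\hat\theta_n)\ge R\}\le Ce^{-R^2/5}.
\]
In particular, $\hat\theta_n$ is $\sqrt N$-consistent.
\end{thm}

\begin{proof}
The functions $(F_\theta-F)/|\theta-\theta_0|$ are bounded in $C^\infty$, and their $L^2$ norms are bounded below. The family $(F+F_\theta)$ satisfies Assumption \ref{ass:an}. Applied to this family, Lemma \ref{lem:norm} gives the first inequality, and \eqref{eq:scale} gives
\begin{equation}\label{eq:dscale}
\delta_n(\theta)\ge c\,(n/n')^{d/2}\delta_{n'}(\theta),\qquad n_0\le n'\le n .
\end{equation}
For $R\ge1$, let $\Theta_R=\{\theta\in\Theta:\delta_n(\theta)\le R\}$. Put $U_\theta=A_n(F_\theta-F)$.

\emph{Step 1: comparison of covariance matrices.} We claim that
\begin{equation}\label{eq:comp}
\|U_\theta\|_2+\|(I+U_\theta)^{-1}\|_\infty\le CR^\kappa,\qquad\theta\in\Theta_R .
\end{equation}
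It suffices to bound all $\mu_i$ and $1/\mu_i$ by $CR^\kappa$. Let $n'=\lfloor n/(LR^2)\rfloor$, with $L$ a large constant. If $n'<n_0$, then $n\le CR^2$, and $cn^{-m}I\le\Sigma_\theta\le CI$ is enough. Otherwise \eqref{eq:dscale} gives $\delta_{n'}(\theta)\le1/3$, so that $\Sigma/2\le\Sigma_\theta\le2\Sigma$ on the window $n'D$. Now use \eqref{eq:scale} with $s=\infty$, once at $\theta_0$ with $\Phi=F_\theta$, and once at $\theta$ with $\Phi=F$.

\emph{Step 2: entropy.} On $\Theta_R$ we have $|\theta-\theta_0|\le CRn^{-1/2}$. Write $F_\theta-F$ as its Taylor polynomial in $\theta-\theta_0$ of degree $K=2m+d$, plus a remainder. The remainder is Lipschitz in $\theta\in\Theta_R$ with constant $C(Rn^{-1/2})^K$. Also $\|A_n(\Phi)\|_2\le Cn^{m+d/2}\sup\|\Phi\|_\infty$. So $U_\theta$ is the sum of a $CR^K$-Lipschitz function of $\theta$ that vanishes at $\theta_0$, and of a matrix in a linear space of bounded dimension. By \eqref{eq:comp}, the latter has norm at most $CR^\kappa$. Hence, for $0<t\le1$, the set $\Theta_R$ is covered by $(CR/t)^\kappa$ balls of radius $t$ for the distance $\|U_\theta-U_{\theta'}\|_2$.

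\emph{Step 3: chaining.} With $\xi=\Sigma^{-1/2}y$ and $U=U_\theta$,
\begin{equation}\label{eq:ell}
\ell_n(\theta)=-\tfrac12\log\det(I+U)+\tfrac12\xi^t\{I-(I+U)^{-1}\}\xi .
\end{equation}
As a function of $U$, the expectation has gradient $-\frac12U(I+U)^{-2}$. A centered quadratic form in $\xi$ has subexponential norm $\|\cdot\|_{\psi_1}$ at most $C$ times the Frobenius norm of its matrix. The bounds in \eqref{eq:comp} persist on the segment from $U_\theta$ to $U_{\theta'}$. Thus, on $\Theta_R$,
\[
\|\ell_n(\theta)-\ell_n(\theta')\|_{\psi_1}\le CR^\kappa\|U_\theta-U_{\theta'}\|_2 .
\]
Let $W(t)$ be the supremum of $|\ell_n(\theta)-\ell_n(\theta')|$ over pairs in $\Theta_R$ at distance at most $t$. Chaining with the covers of Step 2 \cite[Theorem 2.2.4]{VW} gives
\begin{equation}\label{eq:osc}
\|W(t)\|_{\psi_1}\le CR^\kappa\,t\log(2R/t).
\end{equation}

The shell $\{R-1\le\delta_n<R\}$ contains an $e^{-R}$-net of at most $e^{CR}$ points. Since $\ell_n(\hat\theta_n)\ge0$, the estimator can lie in the shell only if $W(e^{-R})>1$, or if $\ell_n\ge-1$ at a point of the net. By \eqref{eq:osc} and \eqref{eq:aff}, this has probability at most
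\[
2\exp(-ce^RR^{-\kappa})+Ce^{CR-(R-1)^2/4}.
\]
Summing over integer $R$ completes the proof.
\end{proof}

We now construct $\mathcal E$. We use three facts on globally subanalytic sets and functions. They form an o-minimal structure, so they are stable under first-order definitions and admit definable choice. Such a set with empty interior has a Lebesgue-null closure. For both facts see \cite{DM}. Lastly, let $x(\theta,t)$ be bounded and globally subanalytic for $\theta$ in an open ball and $0<t<1$. Then, on a smaller ball and for some integer $e\ge1$, the function $x(\theta,t^e)$ extends analytically across $t=0$. This is the Puiseux theorem with parameters \cite{Pa}.

\begin{lem}\label{lem:gen}
Let $\varphi(\theta,x)$ be real-valued and analytic near a product $Q\times Q'$ of compact boxes. For each $\theta\in Q$ outside a closed null set, there is $C$ such that
\begin{equation}\label{eq:gen}
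|\nabla_\theta\varphi|\le C(|\varphi|+|\nabla_x\varphi|)\qquad\text{on }\{\theta\}\times Q' .
\end{equation}
\end{lem}

\begin{proof}
The set of $\theta$ for which no $C$ exists is globally subanalytic. Suppose that it contains a ball. Choose a subanalytic $x(\theta,t)\in Q'$ at which $|\varphi|+|\nabla_x\varphi|<t|\nabla_\theta\varphi|$. On a smaller ball, $x(\theta,t^e)$ and $\psi(\theta,t)=\varphi\{\theta,x(\theta,t^e)\}$ are analytic across $t=0$. After shrinking again, $\psi$ is either zero or a power of $t$ times a nonvanishing analytic function. So $|\nabla_\theta\psi|\le C|\psi|$, and the derivatives of $x$ in $\theta$ are bounded. The chain rule gives
\[
|\nabla_\theta\varphi|\le C(|\varphi|+|\nabla_x\varphi|)<Ct^e|\nabla_\theta\varphi| ,
\]
which is impossible for small $t$.
\end{proof}

Cover $\Theta$ by finitely many boxes, and take $x=(\om,h)\in[-\pi,\pi]^d\times[-1,1]^q$. Apply the lemma to the real and imaginary parts of
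\[
\pa_\theta^\beta f_k,\qquad \pa_\theta^\beta F_{kl},\qquad \pa_\theta^\beta(Y^*\pa_hF\,Y)_{kl},\qquad|\beta|\le m .
\]
Let $\mathcal E$ consist of the interior points of $\Theta$ that lie in one of the resulting null sets, or at which $\pa_hF_\theta\equiv0$ for some $h\neq0$. The latter points are the zeros of an analytic Gram determinant. They form a null set, since otherwise they would fill a ball, and the constant rank theorem would contradict Assumption \ref{ass:id}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $|h|_n^2=h^t\cI_nh=\frac12\|A_n(\pa_hF)\|_2^2$. By Lemma \ref{lem:norm},
\begin{equation}\label{eq:info}
|h|_n\asymp n^{d/2}\|\chi_nr_{\pa_hF}\|_{L^2},\qquad |h|_n\ge cn^{d/2}|h| .
\end{equation}
Let $V$ be the subspace of those $h$ with $r_{\pa_hF}\in L^2$. On $V$ we have $|h|_n\asymp n^{d/2}|h|$. So the orthogonal projections on $V$ and $V^\perp$ are bounded for $|\cdot|_n$, uniformly in $n$. Since $\chi_n\to1$ almost everywhere, Fatou's lemma and the compactness of the unit sphere give
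\begin{equation}\label{eq:fast}
n^{d/2}|h|=o(|h|_n)\qquad\text{uniformly in }h\in V^\perp .
\end{equation}
For fixed $v\in V$, \eqref{eq:quant} shows that the functions $[\pa_vF]^2$ are uniformly integrable, and that their suprema are $o(n^d)$.

\emph{Step 1: a derivative in $\theta$ costs a factor $n$.} Combine \eqref{eq:gen} with the first part of \eqref{eq:poly}. By induction, for $|\beta|\le m+1$ and $\psi=f_k$ or $F_{kl}$,
\begin{equation}\label{eq:cost}
M_n(\pa_\theta^\beta\psi)\le Cn^{|\beta|}(M_n\psi+n^{-m-1}).
\end{equation}
For $\psi_h=(Y^*\pa_hF\,Y)_{kl}$ and $|h|=1$, the gradient in $h$ adds a term:
\[
M_n(\pa_i\pa_\theta^\beta\psi_h)\le Cn\{M_n(\pa_\theta^\beta\psi_h)+n^{-m-1}\}+C\sum_jM_n(\pa_\theta^\beta\psi_{e_j}).
\]
Induction now gives
\[
M_n(\pa_\theta^\beta\psi_h)\le Cn^{|\beta|}\Bigl(M_n\psi_h+n^{-1}\sum_jM_n\psi_{e_j}+n^{-m-1}\Bigr).
\]
Put $H_h=X^*\pa_hF\,X$, whose entries are $\psi_h(f_kf_l)^{-1/2}$, and put $w=1+\sum_j[\pa_jF]$. On $G$, \eqref{eq:cost} gives $|\pa_\theta^\beta f_k^{-1/2}|\le Cn^{|\beta|}(M_nf_k)^{-1/2}$. By the Leibniz rule, for all $h$,
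\begin{equation}\label{eq:H}
\|\pa_\theta^\beta H_h\|_\infty\le Cn^{|\beta|}\bigl([\pa_hF]+|h|\,w/n\bigr)\qquad\text{on }G .
\end{equation}

\emph{Step 2: reduction of the three conditions.} We show that each of them implies
\begin{equation}\label{eq:lind}
\sup_{|h|_n\le1}\|A_n(\pa_hF)\|_\infty\to0,\qquad \lambda_q(\cI_n)^{1/2}=o\{\lambda_1(\cI_n)\}.
\end{equation}
For $h=\cI_n^{-1/2}u$ and $A=A_n(\pa_hF)$, we have $u^tS_n=\frac12(\xi^tA\xi-\tr A)$. For $|u|=1$ this variable has variance one, bounded moments of each order, and fourth cumulant $3\tr A^4$. Together with Lindeberg's theorem, this shows that the first part of \eqref{eq:lind} is equivalent to $S_n\to\cN(0,I_q)$. So (iii) is equivalent to \eqref{eq:lind}.

Under (i) or (ii), we claim that
\begin{equation}\label{eq:second}
|x^*\pa_i^2\Sigma_{\theta_0+te_i}\,x|\le Cn^d\,x^*\Sigma x,\qquad|t|\le1/n .
\end{equation}
Under (i) this holds because the left side is at most $C|x|^2$. For (ii), use Taylor's formula, \eqref{eq:cost} and $|F_{kl}|^2\le F_{kk}F_{ll}$. They bound the $(k,l)$ entry of $\pa_i^2F_{\theta_0+te_i}$ by $Cn^2(F_{kk}F_{ll})^{1/2}$ on $G$. By \eqref{eq:ls}, the left side of \eqref{eq:second} is then at most $Cn^2x^*\Sigma^{\rm bd}x+Cx^*\Sigma x$, which proves the claim.

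Expand the nonnegative quantity $x^*\Sigma_{\theta_0+te_i}x$ at $t=\pm n^{-d/2}$. By \eqref{eq:second}, we obtain $\|A_n(\pa_iF)\|_\infty\le Cn^{d/2}$. With \eqref{eq:fast}, this proves the first part of \eqref{eq:lind} on $V^\perp$. On $V$ it follows from $\sup[\pa_vF]=o(n^{d/2})$ and Lemma \ref{lem:norm}. That lemma also shows that the functions $n^{-d/2}\chi_nr_{\pa_iF}$ are uniformly bounded. They tend to zero almost everywhere, so \eqref{eq:info} gives $\lambda_q(\cI_n)^{1/2}=o(n^d)$. Since $\lambda_1(\cI_n)\ge cn^d$, \eqref{eq:lind} follows.

\emph{Step 3: higher derivatives are negligible.} We claim that, for $1\le j\le m$ and uniformly in $|h_0|_n,\dots,|h_j|_n\le1$,
\begin{equation}\label{eq:high}
\|A_n(\pa_{h_j}\cdots\pa_{h_0}F)\|_2\to0 .
\end{equation}
For a matrix function $\Psi$, let $J_s(\Psi)=n^{d/s}\|1_G\Psi\|_{L^s}$. By Lemma \ref{lem:norm}, it suffices to show that $J_2\{X^*(\pa_{h_j}\cdots\pa_{h_0}F)X\}\to0$.

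Since $d\ge2$, we have $|h_i|\le\lambda_1(\cI_n)^{-1/2}\le C/n$. Lemma \ref{lem:norm} gives $n^{d/s}\|w\|_{L^s}\le C\lambda_q(\cI_n)^{1/2}$. So \eqref{eq:H} and \eqref{eq:lind} yield, for $j\ge1$ and $s\in\{2,\infty\}$,
\begin{equation}\label{eq:pure}
J_s(\pa_{h_j}\cdots\pa_{h_1}H_{h_0})\le Cn|h_1|\,\|A_n(\pa_{h_0}F)\|_s+o(1).
\end{equation}
Thus $H_{h_0}$ and all these derivatives have $J_\infty=o(1)$ and $J_2=O(1)$.

The matrix $X$ is upper triangular with positive diagonal. Hence $\pa_hX=XE_h$, where $E_h$ is upper triangular with real diagonal. Differentiating $X^*FX=I$ gives $E_h+E_h^*=-H_h$. So $E_h$ is a fixed linear function of $H_h$ and obeys the same bounds. For any $\Phi$ depending on $\theta$,
\[
X^*(\pa_h\Phi)X=\pa_h(X^*\Phi X)-E_h^*(X^*\Phi X)-(X^*\Phi X)E_h .
\]
By iteration, $X^*(\pa_{h_j}\cdots\pa_{h_0}F)X$ equals $\pa_{h_j}\cdots\pa_{h_1}H_{h_0}$ plus finitely many products. Each product has at least two factors of the kind just bounded, so it has $J_2=o(1)$.

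It remains to treat the leading term. By multilinearity, we may assume that each $h_i$ lies in $V$ or in $V^\perp$. If one of them lies in $V^\perp$, we call it $h_1$, as \eqref{eq:high} is symmetric. Then $n|h_1|\to0$ by \eqref{eq:fast}, and \eqref{eq:pure} concludes. Otherwise we may take $h_i=n^{-d/2}v_i$, with fixed nonzero $v_i\in V$. The quantity to be bounded is then the $L^2$ norm of
\[
n^{-jd/2}\,1_G\,\pa_{v_j}\cdots\pa_{v_1}H_{v_0}.
\]
This function tends to zero almost everywhere. By \eqref{eq:H}, it is bounded by $C([\pa_{v_0}F]+n^{-d/2}w)$. The first term has uniformly integrable square. The second has $L^2$ norm at most $Cn^{-d}\lambda_q(\cI_n)^{1/2}$, which tends to zero because $V\ne\{0\}$ forces $\lambda_1(\cI_n)\le Cn^d$. Vitali's theorem gives \eqref{eq:high}.

\emph{Step 4: local expansion.} Fix $R$, and let $\theta=\theta_0+h$ with $|h|_n\le R$. Let $|h'|_n\le1$, and expand $\pa_{h'}F_\theta$ to degree $m$ in $h$. The remainder contributes at most $Cn^{m+d/2}|h|^{m+1}|h'|=O(1/n)$ to $\|A_n(\cdot)\|_2$. So \eqref{eq:high} gives, uniformly in $h$ and $h'$,
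\begin{equation}\label{eq:loc}
\|A_n(\pa_{h'}F_\theta-\pa_{h'}F)\|_2\to0,\qquad
\|U_\theta-A_n(\pa_hF)\|_2\to0,\qquad\|U_\theta\|_\infty\to0 .
\end{equation}
The second limit follows from the first by integration, and the third then follows from \eqref{eq:lind}. In particular, uniformly,
\begin{equation}\label{eq:dloc}
\delta_n(\theta)=|h|_n/\sqrt2+o(1),\qquad \cI_n^{-1/2}\cI_n(\theta)\cI_n^{-1/2}\to I_q .
\end{equation}
For $h=\cI_n^{-1/2}u$ with $u$ fixed, expanding \eqref{eq:ell} gives
\[
\ell_n(\theta)=\tfrac12(\xi^tU_\theta\xi-\tr U_\theta)-\tfrac14\|U_\theta\|_2^2+o_P(1)=u^tS_n-\tfrac12|u|^2+o_P(1).
\]
For two such parameters, $\|U_\theta-U_{\theta'}\|_2=\sqrt2\,|u-u'|+o(1)$ uniformly. Hence \eqref{eq:osc} gives asymptotic equicontinuity in $u$, and \eqref{eq:lan} follows.

\emph{Step 5: the estimator.} By \eqref{eq:scale}, $|h|_{n+1}\le C_0|h|_n$ for $n\ge n_0$. By \eqref{eq:dloc}, there is $n_1\ge n_0$ such that $\delta_{n'}(\theta_0+h)\ge1/2$ whenever $n'\ge n_1$ and $1\le|h|_{n'}\le C_0$.

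Let $\theta_0+h\in\Theta_R$ with $|h|_n>1$. Since $|h|\le CRn^{-d/2}$, we have $|h|_{n_1}\le1$ for large $n$. Let $n'\in(n_1,n]$ be the first index with $|h|_{n'}>1$. Then $|h|_{n'}\le C_0$, so \eqref{eq:dscale} gives $R\ge c(n/n')^{d/2}$. By \eqref{eq:scale}, $|h|_n\le CR^\kappa$.

Theorem \ref{thm:rate} now shows that $\hat u=\cI_n^{1/2}(\hat\theta_n-\theta_0)$ is bounded in probability. Comparing \eqref{eq:lan} at $\hat u$ and at $S_n$ gives $\hat u=S_n+o_P(1)$ and $2\ell_n(\hat\theta_n)=|S_n|^2+o_P(1)$. The statement on $\cI_n(\hat\theta_n)$ follows from \eqref{eq:dloc}.
\end{proof}

\section{Concluding remarks}\label{sec:end}

Theorem \ref{thm:order} makes condition (i) easy to check. For instance, it holds whenever all zeros of $\det F$ have order at most $d$. The theorem also gives the rate of the estimator. In model \eqref{eq:sma} with $\Theta\subset(1/4,\infty)$, the zero curve is smooth. At a small distance $t$ from it, the integrand is of order $t^2/(t+1/n)^4$. Hence $\cI_n\asymp n^3$, and for almost every $\theta_0$ the estimator is asymptotically normal at the rate $N^{3/4}$.

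Some eigenvalue condition is needed when $p\ge2$. The following example is a spatial analogue of a cointegrated system \cite{Ph}. Let $a=\lfloor d/2\rfloor+1$ and $f(\om)=\{\sum_i(1-\cos\om_i)\}^a$. Let $Z_2$ be a standard white noise on $\Z^d$, and let $Z_1=\theta Z_2+W$, where $W$ is independent of $Z_2$ and has spectral density $f$. Both components are observed at the same sites, and $\Theta=[-1,1]$. Here $\Delta_\theta=f$ and $\tr\{(\adj(F_\theta)\pa_\theta F_\theta)^2\}=2f$, while $M_nf\asymp(|\om|+1/n)^{2a}$. Let $\Gamma$ be the covariance matrix of $W$ at the sites. Since $2a>d$, Theorem \ref{thm:order} gives
\[
\lambda_1(\Sigma)\asymp\lambda_1(\Gamma)\asymp n^{-2a}\ge cN^{-1-2/d},\qquad \cI_n=\tr\Gamma^{-1}\asymp n^{2a}.
\]
The unconstrained maximizer $\tilde\theta_n$ of the likelihood is the generalized least squares estimator. Given the observed vector $z$ of $Z_2$, the variable $\cI_n^{1/2}(\tilde\theta_n-\theta_0)$ is $\cN(0,1/Q_n)$, where $Q_n=z^t\Gamma^{-1}z/\tr\Gamma^{-1}$. This $Q_n$ is a convex combination of independent $\chi_1^2$ variables, and one weight is bounded below. Each of its limit laws is therefore positive and nondegenerate, and the corresponding scale mixture is not normal. As $\hat\theta_n=\tilde\theta_n$ with probability tending to one, normality fails at every interior $\theta_0$. Letting $d$ grow shows that $c/N$ in (i) cannot be replaced by $cN^{-1-\eps}$, for any $\eps>0$.

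The case $p=1$ of Theorem \ref{thm:main} needs $d\ge2$. For $d=1$, take $F_\theta(\om)=(\cos\om-\cos\theta)^2$ with $\Theta\subset(0,\pi)$. Lemma \ref{lem:norm} gives $\|A_n(\pa_\theta F)\|_\infty\asymp\|A_n(\pa_\theta F)\|_2\asymp n$. By the cumulant argument of Step 2, the score is not asymptotically normal at any $\theta_0$.

The null set cannot be removed either. Take $d=2$, $p=1$, $\Theta=[-1/2,1/2]$, $\theta_0=0$ and
\[
F_\theta(\om)=(1+\theta)(2-\cos\om_1-\cos\om_2)+\theta^2 .
\]
Then $\lambda_1(\Sigma)\asymp1/N$ and $\cI_n=N/2$, and all of (i)--(iii) hold. At $\theta=u\cI_n^{-1/2}$ with $u>0$, every $\mu_i$ exceeds $1+\theta$, and the largest exceeds $1+cu^2$. By \eqref{eq:aff}, $\limsup\mathbb E\,e^{\ell_n(\theta)/2}<e^{-u^2/8}$. But \eqref{eq:lan} would make the limit equal to $e^{-u^2/8}$, since $e^{\ell_n(\theta)/2}$ is bounded in $L^2$.

Two questions remain open. In a fixed dimension, we have not settled whether $n^{-d}$ in (i) can be replaced by a bound between $n^{-d}$ and $n^{-2\lfloor d/2\rfloor-2}$. Also, the proofs use the periodicity of the design throughout, so they do not cover the arbitrary separated locations of \cite{BF}.

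\end{document}
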